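\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ar}{Ar}

\begin{document}
\title{Stability of MIMO PID With Backward Differences Under Independent Clocks:
An Asymptotically Sharp Gain Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under fast synchronous sampling, a well-posed and stable linear PID loop tolerates backward
differences when $CBK_D$, the product of the output, input, and derivative gain matrices, is Schur.
This note gives each of the $p$ outputs its own aperiodic clock, with all sampling intervals within
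a factor $\kappa\le\infty$ of one another. The largest bound on the spectral norm of $CBK_D$ that
keeps every such loop stable for all sufficiently fast clocks is asymptotic to
$\pi/(2\ln\min\{p,\kappa\})$ as $\min\{p,\kappa\}\to\infty$. The matching counterexamples are
normal, so for normal $CBK_D$ this is also the worst-case threshold for the spectral radius.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ultivariable} plants are often regulated by several
proportional-integral-derivative (PID) channels that share no clock. Each channel samples one
output, divides the last increment by the elapsed time, and holds the result until its next sample.
This note asks how much derivative gain such a controller can use if all clocks are fast but
nothing is known about their relative timing.

For the plant $\dot x=Ax+Bu$, $y=Cx$ and the derivative gain $K_D$, write $M=CBK_D$. Liu, Wu, and
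Zhang \cite{LWZ} treated one common periodic clock. They proved that, apart from boundary cases, a
stable ideal loop survives fast sampling exactly when the spectral radius $\rho(M)$ is below one.
The spectrum of $M$ also governs sensitivity to small constant delays, continuous-time finite
differences, and derivative filters \cite{ANM,TM}. Those perturbations are time invariant.
Small-gain and Lyapunov tests for aperiodic sampling are surveyed in \cite{Hetel}, and
desynchronized linear iterations are studied in \cite{CM,Kozyakin}. Suppose that there are $p$
outputs and that the sampling intervals differ by a factor of at most $\kappa$. The standard
small-gain arguments then give stability when the spectral norm satisfies
$\|M\|<\min\{p,\kappa\}^{-1/2}$.

We show that the true threshold is far above this bound, but that it still tends to zero:
\[
    r(p,\kappa)\sim\frac{\pi}{2\ln\min\{p,\kappa\}},\qquad \min\{p,\kappa\}\to\infty .
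\]
If $\|M\|<r(p,\kappa)$, every well-posed and stable ideal loop remains stable for all sufficiently
fast clocks. Just above the threshold there are loops that one repeating pattern of sampling times
destabilizes, however fast the pattern is run.

The main contribution is this threshold with its exact leading constant. We know of no earlier
determination of it. The difficult case is $\kappa=\infty$, where one channel may sample
arbitrarily often while another waits. There we measure signals by their rainflow cycle counts,
which resampling cannot increase in the sense made precise below. The resulting norm is a version
of one introduced by Pisier and Xu \cite{PX}. The constant $\pi/2$ comes from an isoperimetric
inequality for this norm, proved in Appendix~\ref{app:gain}.

Section~\ref{sec:problem} describes the loops, and Section~\ref{sec:main} states the results.
Section~\ref{sec:examples} contains examples and the case of constant periods.
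Section~\ref{sec:relation} compares the argument with earlier methods.

\section{Problem Formulation}
\label{sec:problem}

The plant is $\dot x=Ax+Bu$, $y=Cx$, with $x\in\R^n$, $u\in\R^m$, and $y\in\R^p$. The gains
$K_P,K_I,K_D$ belong to $\R^{m\times p}$, and $M\triangleq CBK_D$. We write $|\cdot|$ for the
Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Outside
Appendix~\ref{app:reduction}, $c$ denotes an absolute constant that may change between occurrences.

\subsection{The Ideal Closed Loop}

The ideal law is $u=-K_Py-K_Iz-K_D\dot y$, $\dot z=y$. When $E\triangleq I_n+BK_DC$ is
nonsingular, the state $(x,z)$ evolves with the matrix
\[
    A_{\rm id}\triangleq
    \begin{bmatrix}E^{-1}(A-BK_PC)&-E^{-1}BK_I\\ C&0\end{bmatrix}.
\]
We call the loop \emph{admissible} if $E$ is nonsingular and $A_{\rm id}$ is Hurwitz. Then $I_p+M$
is nonsingular too, since it has the same determinant as $E$.

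\subsection{The Implementation With Independent Clocks}

Channel $i$ samples at the increasing times $(t^i_k)_{k\in\mathbb Z}$, called its ticks. The
intervals $[t^i_k,t^i_{k+1})$ are its gaps. For $1\le\kappa<\infty$, let $\mathcal C(h,\kappa)$ be
the set of families of $p$ clocks whose gaps all have length in $[h/\kappa,h]$. In
$\mathcal C(h,\infty)$, the lengths are at most $h$ and have some positive lower bound.

Channel $i$ stores a sample $\bar y_i$, an integral $\bar z_i$, and a difference quotient $d_i$.
They are constant between its ticks. At a tick that ends a gap of length $\ell$, they are replaced by
\[
    \bar y_i^+=y_i,\qquad \bar z_i^+=\bar z_i+\ell\bar y_i,\qquad
    d_i^+=\frac{y_i-\bar y_i}{\ell}.
\]
The input is $u=-K_P\bar y-K_I\bar z-K_Dd$. The choice $t^i_k=kh$ gives the controller of
\cite{LWZ}. Diagonal gains give $p$ separate single-loop controllers.

Let $\chi=(x,\bar y,\bar z,d)$, taken right continuous. The implementation is exponentially stable
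with rate $\sigma>0$ if $|\chi(t)|\le c'e^{-\sigma t}|\chi(0)|$ for all $\chi(0)$ and $t\ge0$. The
constant $c'$ may depend on the clocks. The loop is \emph{$\kappa$-stable} if there is $h^\star>0$
such that every family in $\mathcal C(h,\kappa)$ with $h<h^\star$ gives exponential stability.

\paragraph*{Problem statement}
With $n$ and $m$ unrestricted, determine
\[
    r(p,\kappa)\triangleq\sup\{r:\text{ every admissible loop with $p$ outputs and }
    \|M\|\le r\text{ is $\kappa$-stable}\}.
\]

\section{Main Results}
\label{sec:main}

We first reduce stability to a decay estimate for the derivative channel. Two signal norms then
supply that estimate, one in terms of $\kappa$ and one in terms of $p$. A single family of examples
shows that both leading constants are optimal.

\subsection{The Fast Operator}

For $t\in[t^i_k,t^i_{k+1})$, let $(T_if)(t)$ be the mean of $f$ over the preceding gap
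$[t^i_{k-1},t^i_k)$. Put $T=\operatorname{diag}(T_1,\dots,T_p)$. Once the initial memory has been
overwritten, $d=T\dot y$. Since $\dot y$ contains the term $-Md$, the fast dynamics are governed by
$TM$. If the gaps are at most $h$, then $T$ maps signals supported in $[a,b]$ to signals supported
in $[a,b+2h]$.

\begin{proposition}
\label{prop:reduction}
Fix an admissible loop, $c_0>0$, $\vartheta\in(0,1)$, and $\sigma>0$ such that
$A_{\rm id}+\sigma I$ is Hurwitz. There is $h^\star>0$ with the following property. Suppose that
the clocks lie in $\mathcal C(h,\infty)$ with $h<h^\star$, and that
\begin{equation}
    \|(TM)^k(\xi\one_{[a,b)})\|_{L^1}\le c_0h(k+1)\vartheta^k|\xi|
    \label{eq:pulse}
\end{equation}
for all $k\ge0$, $\xi\in\R^p$, and $0<b-a\le h$. Then the implementation is exponentially stable
with rate $\sigma$.
\end{proposition}

See Appendix~\ref{app:reduction} for the proof.

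\subsection{Two Gain Bounds}

If every component is measured in the same Hilbert norm, then $M$ has gain $\|M\|$. Only the
clocks cause a loss.

\begin{proposition}
\label{prop:kappa}
For $h>0$ and $1\le\kappa<\infty$, there is a Hilbert norm on $L^2(\R)$ with
$\kappa^{-1/2}\|f\|_{L^2}\le\|f\|_H\le\|f\|_{L^2}$ such that every clock with gaps in
$[h/\kappa,h]$ satisfies
\[
    \|T_if\|_H\le\Bigl(\frac2\pi\ln\kappa+c\Bigr)\|f\|_H .
\]
\end{proposition}

In the second norm, only the matrix causes a loss. For a finite real sequence $f$, read
cyclically, define
\begin{equation}
    \TV_\lambda(f)\triangleq\max\sum_l\bigl(|f_{k_{l+1}}-f_{k_l}|-\lambda\bigr)_+,\qquad
    \cR(f)\triangleq2\int_0^\infty\TV_\lambda(f)\,d\lambda .
    \label{eq:R}
\end{equation}
The maximum is over subsequences, and each sum includes the step from the last entry back to the
first. A compactly supported step function is identified with its cyclic sequence of values,
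including the value zero outside its support. For $F=(f^1,\dots,f^p)$, put
$\|F\|_{\cR}^2\triangleq\sum_i\cR(f^i)$.

\begin{proposition}
\label{prop:p}
For all clocks, all $M\in\R^{p\times p}$, and all compactly supported step functions $F$,
\[
    \|TF\|_{\cR}\le\|F\|_{\cR},\qquad
    \|MF\|_{\cR}\le\Bigl(\frac2\pi\ln p+c\sqrt{\ln(2p)}\Bigr)\|M\|\,\|F\|_{\cR}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:gain}.

\subsection{Stability and Instability for Fast Clocks}

Let $\gamma(p,\kappa)$ be the smaller of the two factors above:
\[
    \gamma(p,\kappa)\triangleq
    \min\Bigl\{\frac2\pi\ln\kappa+c,\ \frac2\pi\ln p+c\sqrt{\ln(2p)}\Bigr\}.
\]

\begin{theorem}
\label{thm:stable}
Let $1\le\kappa\le\infty$. An admissible loop is $\kappa$-stable if
$\gamma(p,\kappa)\|\Lambda M\Lambda^{-1}\|<1$ for some positive diagonal matrix $\Lambda$.
Moreover, if $\sigma>0$ and $A_{\rm id}+\sigma I$ is Hurwitz, then $h^\star$ can be chosen so that
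the rate $\sigma$ holds for all families in $\mathcal C(h,\kappa)$ with $h<h^\star$.
\end{theorem}

For the converse, fix an integer $q$ with $3\le q\le p$. In the \emph{scanning pattern} with step
$\delta$, channel $i$ ticks at the times $k\delta$ with $k\equiv i$ or $k\equiv i+1\pmod q$. Its
gaps alternate between $\delta$ and $(q-1)\delta$. Define
\[
    \beta_q\triangleq\frac1q\sum_{l=1}^{q-1}\frac{\cos^2(\pi l/q)}{\sin(\pi l/q)} .
\]

\begin{theorem}
\label{thm:unstable}
For $3\le q\le p$ and $\varepsilon>0$, there is a skew-symmetric $M_0\in\R^{p\times p}$ with
\[
    \rho(M_0)=\|M_0\|<\frac{1-2/q}{\beta_q}+\varepsilon
\]
such that every loop with $M$ sufficiently close to $M_0$ has an exponentially growing solution
under the scanning pattern, for all sufficiently small $\delta>0$.
\end{theorem}

\begin{corollary}
\label{cor:threshold}
If $\nu\triangleq\min\{p,\kappa\}\ge3$, then
\[
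    \frac2\pi\ln\nu-c\ \le\ \frac1{r(p,\kappa)}\ \le\ \frac2\pi\ln\nu+c\sqrt{\ln\nu}.
\]
When $\kappa\le p$, the last term can be replaced by $c$. The same bounds hold if $r(p,\kappa)$ is
defined using only loops with normal $M$, for which $\|M\|=\rho(M)$.
\end{corollary}

These three results are proved in Appendix~\ref{app:stability}.

\begin{remark}
The threshold describes the worst matrix of a given norm. It is not a necessary condition for each
individual $M$. The lower-order constants have not been optimized, and for small $p$ or $\kappa$ the
elementary tests in Proposition~\ref{prop:elementary} are preferable.
\end{remark}

\section{Counterexamples and a Boundary Case}
\label{sec:examples}

\subsection{Identical Single-Loop Controllers}

The instability needs neither an unstable plant nor cross terms in the controller.

\begin{example}
\label{ex:identical}
With $M_0$ from Theorem~\ref{thm:unstable} and a small $\eta>0$, take
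\[
    A=-I,\quad B=M_0+\eta I,\quad C=I,\quad K_P=2I,\quad K_I=K_D=I .
\]
This loop is admissible and $M$ is normal, but every sufficiently fast scanning pattern with the
corresponding $q$ destabilizes it. For $p=q=8$, one can have $\rho(M)<0.97$.
\end{example}

\begin{proof}
Here $M=B$, and each eigenvalue $b$ of $B$ has real part $\eta$. It contributes the factor
$(s+1)((1+b)s+b)$ to the ideal characteristic equation. Both roots have negative real part because
$\operatorname{Re}b+|b|^2>0$. Theorem~\ref{thm:unstable} gives instability. Finally,
$\beta_8>0.774$, so $(1-2/8)/\beta_8<0.97$.
\end{proof}

\subsection{A Nilpotent Derivative Channel}

Without normality, no bound on $\rho(M)$ is sufficient. This is why the problem is posed for a norm.

\begin{example}
Let $A=0$, $B=C=I_2$, $K_D=a\left[\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right]$ with $a>1$,
and $K_P=K_I=I_2+K_D$. The loop is admissible and $\rho(M)=0$. If one channel ticks at even
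multiples of $\delta$ and the other at odd multiples, it is unstable for all small $\delta$.
\end{example}

\begin{proof}
As in the MIMO example of \cite{LWZ}, the ideal characteristic polynomial is $(s^2+s+1)^2$. We
apply Lemma~\ref{lem:limit} of Appendix~\ref{app:stability}. In the fast system, the value $\xi_k$
stored by channel $i$ at time $k$ satisfies
$\xi_k=-M_{ii}\xi_{k-2}-M_{ij}(\xi_{k-1}+\xi_{k-3})/2$, where $j\ne i$. There is a nonzero solution
with $\xi_{k+2}=\lambda\xi_k$ whenever $4\lambda^3+a^2(\lambda-1)^2=0$. This cubic is positive at
$-1$, so it has a root below $-1$.
\end{proof}

\subsection{Clocks With Constant Periods}

Different rates and phases alone do not cause the logarithmic loss.

\begin{proposition}
Suppose that the loop is admissible and $\|M\|<1$. Then it is exponentially stable for all clocks
$t^i_k=\theta_i+kh_i$ with $\max_ih_i$ below a positive threshold, regardless of the phases and of
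the ratios of the periods.
\end{proposition}

\begin{proof}
Each $T_i$ is an orthogonal projection in $L^2$ followed by a translation, so $(TM)^k$ has $L^2$
gain at most $\|M\|^k$. With $h=\max_ih_i$, the signal in \eqref{eq:pulse} is supported in an
interval of length $(2k+1)h$. The Cauchy--Schwarz inequality gives \eqref{eq:pulse}, and
Proposition~\ref{prop:reduction} applies.
\end{proof}

\section{Relation to Small-Gain and Asynchronous Iteration Results}
\label{sec:relation}

The usual signal norms give the following tests. Here $|M|$ is the matrix of absolute values.

\begin{proposition}
\label{prop:elementary}
An admissible loop is $\kappa$-stable if $\sqrt\kappa\,\|M\|<1$ or $\rho(|M|)<1$. In particular,
$r(p,\kappa)\ge\min\{p,\kappa\}^{-1/2}$.
\end{proposition}

\begin{proof}
The operator $T$ has gain at most $\sqrt\kappa$ in $L^2$, and at most one in every weighted maximum
norm. If $\rho(|M|)<1$, then $M$ is a strict contraction in one of the latter norms. In either
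case the support bound gives \eqref{eq:pulse}. Also, $\rho(|M|)\le\sqrt p\,\|M\|$.
\end{proof}

The condition $\rho(|M|)<1$ is that of Chazan and Miranker \cite{CM}. It is necessary in their
model, where each matrix entry may see a different delay. A PID channel instead measures one
physical output, so all terms in a row of $M$ are averaged over the same window.
Proposition~\ref{prop:p} quantifies the cancellation that this preserves.

The logarithm in Theorem~\ref{thm:unstable} is the one familiar from triangular truncation of
matrices \cite{Mathias}, whose role in relaxation methods appears in \cite{Oswald}. The scanning
pattern makes the controller perform Gauss--Seidel sweeps on a discrete Hilbert transform.

In \eqref{eq:R}, $\TV_\lambda$ is a cyclic form of truncated variation \cite{Lochowski}, and the
cycle removal in Lemma~\ref{lem:dual} is rainflow counting \cite{Rychlik}. The norm $\sqrt{\cR}$ is
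a version of the real interpolation norm of \cite{PX} between bounded variation and boundedness.
The self-duality of that space and the logarithmic distance of its finite-dimensional subspaces
from Hilbert space are known \cite{PX,Pisier}. They suggested our approach, and they account for the
order $\ln p$ in Proposition~\ref{prop:p}. What is added here is the optimal coefficient $2/\pi$ and
the connection with sampling. The proofs below do not use those results.

\section{Conclusion}

With independent aperiodic clocks, the bound on $\|CBK_D\|$ that protects every admissible loop
falls from one to $(\pi/2+o(1))/\ln\min\{p,\kappa\}$ as $\min\{p,\kappa\}\to\infty$. Faster
sampling does not recover the difference, whereas a constant period in each channel does. To leading
order, no timing is worse than a cyclic scan in which each channel takes two samples in quick
succession.

\appendices
\section{Proof of the Reduction to the Fast Operator}
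\label{app:reduction}

In this appendix, $c$ depends only on the loop and on $c_0,\vartheta,\sigma$, while $c'$ may also
depend on the clocks. There are finitely many ticks in $[0,2h]$, so $|\chi|\le c'|\chi(0)|$ there.

On $[t^i_k,t^i_{k+1})$, put $z_i(t)=\bar z_i(t)+(t-t^i_k)\bar y_i(t)$. Then $z$ is continuous and
$\dot z=\bar y$. Define
\[
    s=(x,z),\quad v=Ax-BK_P\bar y-BK_I\bar z,\quad d^\circ=(I+M)^{-1}Cv,\quad \tilde d=d-d^\circ .
\]
Since $E^{-1}=I-BK_D(I+M)^{-1}C$, we have $\dot x=E^{-1}v-BK_D\tilde d$ and
$\dot y=d^\circ-M\tilde d$. Hence
\begin{equation}
    \dot s=A_{\rm id}s+w,\qquad |w|\le c\bigl(|\tilde d|+|y-\bar y|+|z-\bar z|\bigr).
    \label{eq:slow}
\end{equation}

Extend $d$ and $d^\circ$ by zero to $t<0$. For $t\ge2h$ we have $d=T\dot y$. Thus
$g_0=d-T(d^\circ-M\tilde d)$ is a step function supported in $[0,2h]$. It has at most $c'$ steps,
and $|g_0|\le c'|\chi(0)|$. It follows that
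\[
    \tilde d=-TM\tilde d+(T-I)d^\circ+g_0,\qquad\text{so}\qquad
    \tilde d=\sum_{k\ge0}(-TM)^k\bigl[(T-I)d^\circ+g_0\bigr].
\]
The series is finite on bounded time intervals. Indeed, if $f$ vanishes before time $a$, then $Tf$
vanishes before the first tick strictly later than $a$.

Let $\mu$ be the distributional derivative of $d^\circ$, so that
$d^\circ=\int\one_{[a,\infty)}\,\mu(da)$. The function $(T_i-I)\one_{[a,\infty)}$ is a sum of two
pulses in $[a,a+2h]$, each of height at most one and length at most $h$. Take $h$ so small that
$\vartheta e^{2\sigma h}\le(1+\vartheta)/2$. Then \eqref{eq:pulse} and the support bound give
\[
    \sum_{k\ge0}\int e^{\sigma t}\bigl|(TM)^k(T-I)(\xi\one_{[a,\infty)})\bigr|\,dt
    \le ch\,e^{\sigma a}|\xi| .
\]
Write $\|f\|_\tau=\int_0^\tau e^{\sigma t}|f|\,dt$. Splitting $g_0$ into pulses as well, and using
superposition and causality, we obtain
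\[
    \|\tilde d\|_\tau\le ch\int_{[0,\tau]}e^{\sigma a}|\mu|(da)+c'|\chi(0)| .
\]
Apart from an atom at zero, $\mu$ is a fixed linear combination of $\dot x\,dt$ and the jumps of
$\bar y$ and $\bar z$. After time $h$, each such jump is the integral of $\dot y_i$ or $\dot z_i$
over the preceding gap. Likewise, $y_i-\bar y_i$ and $z_i-\bar z_i$ are such integrals over part of
the current gap. Therefore
\[
    \|w\|_\tau\le ch\|\dot s\|_\tau+c'|\chi(0)| .
\]
Because $A_{\rm id}+\sigma I$ is Hurwitz, variation of constants in \eqref{eq:slow} gives
\[
    \|\dot s\|_\tau+e^{\sigma\tau}|s(\tau)|\le c\bigl(|s(0)|+\|w\|_\tau\bigr).
\]
For $h$ below a threshold independent of the clocks, the term $ch\|\dot s\|_\tau$ is absorbed on the
left. Thus $|s(\tau)|\le c'e^{-\sigma\tau}|\chi(0)|$. After time $2h$, the stored values are recent
samples of $y$ and $z$, or differences of samples divided by a gap length. The lengths are bounded
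below, so $\chi$ decays at the same rate. This proves Proposition~\ref{prop:reduction}.

\section{Proofs of the Gain Bounds}
\label{app:gain}

Let $V(g)=\sup\sum_l|g(t_{l+1})-g(t_l)|^2$, where the supremum is over finite increasing sequences
of times. For a continuous piecewise linear $g$, convexity shows that the vertices suffice. For
$g\in L^2$, put $\hat g(\omega)=\int g(t)e^{-\mathrm i\omega t}dt$ and
\[
    \Theta_u(g)\triangleq\int|g(t+u)-g(t)|^2dt
    =\frac1{2\pi}\int2(1-\cos\omega u)|\hat g|^2d\omega .
\]
We will use the identity
\begin{equation}
    \int_0^\infty2(1-\cos\omega u)\,u^{-2}du=\pi|\omega| .
    \label{eq:cos}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:kappa}}

Rescale time so that the gaps have length in $[1,\kappa]$. Define
\[
    \phi(\omega)=\min\{1,\max\{|\omega|,1/\kappa\}\},\qquad
    \phi_0(\omega)=\min\{1,|\omega|,\kappa\omega^2\},
\]
and $\|f\|_H^2=\frac1{2\pi}\int\phi|\hat f|^2$. Then $1/\kappa\le\phi\le1$, and
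\begin{equation}
    \phi\le\phi_0+1/\kappa,\qquad \omega^2/\phi\le\phi_0+\omega^2 .
    \label{eq:phi}
\end{equation}

We first show that
\begin{equation}
    \frac1{2\pi}\int\phi_0|\hat g|^2\le b\,V(g),\qquad b\triangleq\frac1\pi\ln\kappa+c .
    \label{eq:band}
\end{equation}
Summing along the grids $t+u\mathbb Z$ and integrating over $t\in[0,u)$ gives
$\Theta_u(g)\le uV(g)$. For $a>0$, we have
$\min\{1/a,a\omega^2\}\le ca^{-2}\int_0^a2(1-\cos\omega u)\,du$. Hence
$\int\min\{1/a,a\omega^2\}|\hat g|^2\le cV(g)$. Moreover,
\[
    \phi_0(\omega)\le\frac1\pi\int_1^\kappa2(1-\cos\omega u)\frac{du}{u^2}
    +\min\{1,\omega^2\}+2\min\{1/\kappa,\kappa\omega^2\}.
\]
For $1/\kappa\le|\omega|\le1$, this holds because the omitted parts of \eqref{eq:cos} are at most
$\omega^2$ and $4/\kappa$. For other $\omega$, the last two terms suffice. Integration against
$|\hat g|^2/(2\pi)$ proves \eqref{eq:band}.

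Let $a_k$ be the mean of $f$ over the $k$th gap $I_k$ of the clock. Fix $k_0<\dots<k_L$ and numbers
$\alpha_1,\dots,\alpha_L$ with $\sum\alpha_l^2=1$. Set $\alpha_0=\alpha_{L+1}=0$. Let $\psi$ be the
continuous function that moves linearly from $\alpha_l$ to $\alpha_{l+1}$ across $I_{k_l}$ and is
locally constant elsewhere. Then $V(\psi)\le4$, $\|\psi'\|_{L^2}^2\le4$, and
$\sum_l\alpha_l(a_{k_l}-a_{k_{l-1}})=-\int f\psi'$. By \eqref{eq:phi} and \eqref{eq:band},
\[
    \Bigl|\int f\psi'\Bigr|^2\le\|f\|_H^2\,\frac1{2\pi}\int\frac{\omega^2}{\phi}|\hat\psi|^2
    \le4(b+1)\|f\|_H^2 .
\]
Taking the supremum gives $V(T_if)\le4(b+1)\|f\|_H^2$. Also,
\[
    \frac1\kappa\|T_if\|_{L^2}^2
    \le\frac2\kappa\sum_k|I_k|a_k^2+2\sum_k(a_k-a_{k-1})^2\le2\|f\|_H^2+2V(T_if).
\]
Another use of \eqref{eq:phi} and \eqref{eq:band} yields
$\|T_if\|_H^2\le(b+2)V(T_if)+2\|f\|_H^2\le4(b+2)^2\|f\|_H^2$, as required.

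\subsection{An Isoperimetric Inequality}

The functional $\TV_\lambda$ is convex and does not increase on passing to a subsequence. It is
unchanged by inserting a value that lies between its two neighbors: by convexity, such a value can
be replaced in any sum by one of those neighbors. Thus inscribing a polygon in a closed polygon does
not increase $\TV_\lambda$ of any coordinate.

Let $J$ be a real skew-symmetric $N\times N$ matrix with $\|J\|\le1$. For a closed polygon $Z$ in
$\R^N$, define its signed area by $\Ar(Z)=\frac12\oint\langle Z,J\,dZ\rangle$. It is translation
invariant and additive under cutting along chords. The first lemma bounds it by the Douglas
integral \cite{Douglas}.

\begin{lemma}
\label{lem:arc}
If a polygonal arc $W$ with $q$ edges is closed by its chord, the resulting area is at most
$\frac1{2\pi}(\ln(q+1)+7)V(W)$ in absolute value.
\end{lemma}

\begin{proof}
Let the vertices be $W_0=0,W_1,\dots,W_q$, with consecutive vertices distinct, and normalize
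$V(W)=1$. Let $t_l$ be the value of $V$ on the arc from $W_0$ to $W_l$. Add $W_{q+1}=0$ and
$t_{q+1}=2$. Then $|W_l-W_k|^2\le t_l-t_k$ for $k\le l$. Let $g$ be the linear interpolant with
$g(t_l)=W_l$, extended by zero outside $[0,2]$. We have $|g(t)-g(t')|^2\le|t-t'|$. This is immediate
within one edge, and it follows from Jensen's inequality between different edges. Also,
$\|g'\|_{L^2}^2\le q+1$, $\|g\|_{L^2}\le1$, and $|g'|\le1$ on $[1,\infty)$. Consequently
\[
    \Theta_u(g)\le\min\{(q+1)u^2,\ u+2u^2,\ 4\}.
\]
Plancherel's theorem and \eqref{eq:cos} give
\[
    |\Ar|\le\frac1{4\pi}\int|\omega||\hat g|^2d\omega
    =\frac1{2\pi}\int_0^\infty\Theta_u(g)\frac{du}{u^2}.
\]
Splitting the last integral at $1/(q+1)$ and $1$ bounds it by $1+(\ln(q+1)+2)+4$.
\end{proof}

The next lemma replaces the number of edges by the dimension.

\begin{lemma}
\label{lem:iso}
Every closed polygon $Z=(z^1,\dots,z^N)$ in $\R^N$, $N\ge2$, satisfies
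\[
    |\Ar(Z)|\le b_N\sum_j\cR(z^j),\qquad b_N\triangleq\frac{\ln N}{2\pi}+c\sqrt{\ln N}.
\]
\end{lemma}

\begin{proof}
To coarsen a closed polygon at scale $\lambda$, start from its base point and repeatedly mark the
first later point at distance $\lambda$ from the last mark. Then join the marks in order and return
to the base point. The result has some number of edges of length $\lambda$, called full edges, and
one shorter closing edge, possibly degenerate. Each replaced arc stays within distance $\lambda$ of
its initial point.

Fix an integer $L\ge2$ and put $\lambda_k=L^k\lambda_0$. Let $Z_0$ be the coarsening of $Z$ at scale
$\lambda_0$, and let $Z_{k+1}$ be that of $Z_k$ at scale $\lambda_{k+1}$. For large $k$, $Z_k$ is a
point. Also, $|\Ar(Z)-\Ar(Z_0)|$ is at most $\lambda_0$ times the length of $Z$.

Consider a level $k$ at which $Z_k$ has $\ell\ge1$ full edges. Write $\lambda=\lambda_k$,
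$\epsilon=\lambda/(L\sqrt N)$, and
\[
    Q_k\triangleq2\int_\epsilon^{2L\lambda}\sum_j\TV_\theta(z^j)\,d\theta .
\]
Let $\Delta_1,\dots,\Delta_s$ be increments of $Z_k$ over nonoverlapping arcs, each of norm at most
$2L\lambda$. For $0\le a\le2L\lambda$, we have
$(a-\epsilon)_+^2=2\int_\epsilon^{2L\lambda}(a-\theta)_+d\theta$. Applying this to every coordinate
gives $\sum_{l,j}(|\Delta_l^j|-\epsilon)_+^2\le Q_k$. By Minkowski's inequality,
\begin{equation}
    \Bigl(\sum_l|\Delta_l|^2\Bigr)^{1/2}\le\sqrt{Q_k}+\sqrt s\,\lambda/L .
    \label{eq:increments}
\end{equation}
For the full edges, this yields $\ell\lambda^2\le4Q_k$.

Number the vertices of $Z_k$ from $0$ to $\ell$. Let $Y$ be the polygon inscribed in $Z_k$ through
the vertices of $Z_{k+1}$ and those vertices of $Z_k$ whose numbers are multiples of $L^2$. It cuts
$Z_k$ into arcs, each with at most $L^2$ edges and diameter at most $2L\lambda$. Comparing lengths
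shows that $Z_{k+1}$ has at most $(\ell+1)/L\le\ell$ full edges. Hence the arcs have at most $3\ell$
edges in total. By \eqref{eq:increments}, the sum of $V$ over the arcs is at most $(1+4/L)^2Q_k$.
Lemma~\ref{lem:arc} gives
\[
    |\Ar(Z_k)-\Ar(Y)|\le\frac{2\ln L+8}{2\pi}\Bigl(1+\frac4L\Bigr)^2Q_k .
\]
Join each extra vertex of $Y$ to the preceding vertex of $Z_{k+1}$. This writes
$\Ar(Y)-\Ar(Z_{k+1})$ as a sum over at most $\ell/L^2$ triangles, each with two sides of length at
most $L\lambda$. They contribute at most $\ell\lambda^2/2\le2Q_k$. Since $(\ln L)/L$ is bounded,
\[
    |\Ar(Z_k)-\Ar(Z_{k+1})|\le\Bigl(\frac1\pi\ln L+c\Bigr)Q_k .
\]

The endpoints of the integration range of $Q_k$ have ratio $2L^2\sqrt N$. Thus each $\theta>0$ lies
in at most $4+\ln N/(2\ln L)$ of these ranges. Summing over $k$ and letting $\lambda_0\to0$, we get
\[
    |\Ar(Z)|\le\Bigl(\frac1\pi\ln L+c\Bigr)\Bigl(4+\frac{\ln N}{2\ln L}\Bigr)\sum_j\cR(z^j).
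\]
Take $L=\lceil\exp\sqrt{\ln N}\,\rceil$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:p}}

To turn an area bound into a gain bound, we give each sequence a partner with which it encloses one
square for every rainflow cycle.

\begin{lemma}
\label{lem:dual}
For every real cyclic sequence $f$, there is a cyclic sequence $g$ of the same length such that
$S\triangleq\sum_kg_k(f_{k+1}-f_k)$ satisfies $\cR(f)\le2S$ and $\cR(g)\le2S$.
\end{lemma}

\begin{proof}
\emph{Inserting a cycle.} Suppose that consecutive entries $u,v$ are replaced by
$u,\alpha,\beta,v$, where $u\le\beta\le\alpha\le v$. Put $a=\alpha-\beta$ and
$\varphi(t)=(|t|-\lambda)_+$. We claim that $\TV_\lambda$ increases by at most $2\varphi(a)$, so that
$\cR$ increases by at most $2a^2$.

A subsequence containing at most one of the new entries has sum at most the old $\TV_\lambda$,
because that entry lies between $u$ and $v$. The subsequence $(\alpha,\beta)$ has sum $2\varphi(a)$.
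Any other subsequence contains $x,\alpha,\beta,y$ consecutively in cyclic order, with $x$ and $y$
old entries. If $x\ge\alpha-\lambda$, then $\varphi(x-\alpha)\le\varphi(x-\beta)$, and deleting
$\alpha$ loses at most $\varphi(a)$. If $y\le\beta+\lambda$, the same holds for deleting $\beta$.
Otherwise
\[
    \varphi(\alpha-x)+\varphi(y-\beta)=(y-x-\lambda)+(a-\lambda)\le\varphi(y-x)+\varphi(a),
\]
and deleting both loses at most $2\varphi(a)$. This proves the claim. By a change of sign, it also
holds when $u\ge\beta\ge\alpha\ge v$, with $a=|\alpha-\beta|$.

\emph{Construction.} Regard $g_k$ as a label on the edge from $f_k$ to $f_{k+1}$. If $f$ is
constant, take $g=0$. Otherwise we use one label along each monotone run, so we may assume that the
edges strictly rise and fall in turn. We argue by induction on their number, with one additional
requirement. At each vertex, the label of the rising edge must exceed that of the falling edge by at
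least the shortest edge length of $f$.

With two edges of length $a$, label the rising edge $a$ and the falling edge $0$. Then $S=a^2$ and
$\cR(f)=\cR(g)=2a^2$.

With more edges, choose a shortest one, of length $a$. By the symmetry $(f,g)\mapsto(-f,-g)$, we may
assume that it falls from $\alpha$ to $\beta$. The neighboring entries then satisfy
$u\le\beta<\alpha\le v$. Delete $\alpha$ and $\beta$. The shorter sequence still alternates and has
no edge shorter than $a$. Label it by induction. Let $g_*$ be the label of the edge from $u$ to $v$,
so that the next label is at most $g_*-a$. Restore $\alpha$ and $\beta$, and label the three new
edges $g_*,\,g_*-a,\,g_*$. This preserves the additional requirement and increases $S$ by $a^2$.
Both $f$ and $g$ have undergone the insertion of a cycle of size $a$, so the claim completes the
induction.
\end{proof}

We now prove the proposition. The sequence of values of $T_if$ is the average over $\theta\in(0,1)$
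of the sequences $f((1-\theta)t^i_{k-1}+\theta t^i_k)$. Each is a subsequence of the values of $f$,
possibly with repetitions. Convexity gives $\cR(T_if)\le\cR(f)$.

For the matrix bound, $\cR$ is homogeneous of degree two, so we may assume $\|M\|=1$. Let $(F_k)$
be the cyclic sequence of values of $F$. Applying Lemma~\ref{lem:dual} to each coordinate of $MF$
gives a sequence $(G_k)$ in $\R^p$ with
\[
    S=\sum_k\langle G_k,M(F_{k+1}-F_k)\rangle,\qquad
    \|MF\|_{\cR}^2\le2S,\qquad \|G\|_{\cR}^2\le2S .
\]
For $\tau>0$, let $Z$ be the closed polygon in $\R^{2p}$ that visits $(\tau F_k,G_k/\tau)$ and then
$(\tau F_{k+1},G_k/\tau)$, for each $k$ in turn. With
$J=\left[\begin{smallmatrix}0&-M^\top\\ M&0\end{smallmatrix}\right]$, integration by parts gives
$\Ar(Z)=S$. By Lemma~\ref{lem:iso},
\[
    S\le b_{2p}\bigl(\tau^2\|F\|_{\cR}^2+2S/\tau^2\bigr).
\]
The choice $\tau^2=4b_{2p}$ yields $2S\le16b_{2p}^2\|F\|_{\cR}^2$. Therefore
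$\|MF\|_{\cR}\le4b_{2p}\|F\|_{\cR}$, which is the stated bound.

\section{Proofs of the Stability Results}
\label{app:stability}

\emph{Proof of Theorem~\ref{thm:stable}.}
It suffices to verify \eqref{eq:pulse} with constants independent of $h$ and the clocks. Since
$\Lambda$ commutes with $T$, the estimate for $\Lambda M\Lambda^{-1}$ implies the estimate for $M$
with a larger $c_0$. We may thus assume $\gamma(p,\kappa)\|M\|\le\vartheta<1$. The signal
$F_k=(TM)^k(\xi\one_{[a,b)})$ is supported in an interval of length $(2k+1)h$.

If $\gamma(p,\kappa)$ is the factor in Proposition~\ref{prop:kappa}, then
$\|F_k\|_{L^2}\le\sqrt{\kappa h}\,\vartheta^k|\xi|$, and the Cauchy--Schwarz inequality gives
\eqref{eq:pulse}. Otherwise use Proposition~\ref{prop:p}. From \eqref{eq:R},
$\|F_0\|_{\cR}=\sqrt2|\xi|$ and $\sqrt2\sup_t|F_k(t)|\le\|F_k\|_{\cR}$. Hence
$\sup_t|F_k(t)|\le\vartheta^k|\xi|$, which again gives \eqref{eq:pulse}.

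\medskip
For a periodic pattern of integer ticks, define the \emph{fast system} as follows. Its state is
$(d,\zeta)$. Between ticks, $d$ is constant and $\dot\zeta=-Md$. When channel $i$ ends a gap of
length $l$, we set $d_i^+=\zeta_i/l$ and $\zeta_i^+=0$. Thus each channel stores the mean of
$-(Md)_i$ over its last gap.

\begin{lemma}
\label{lem:limit}
Suppose that the fast system with $M=M_0$ has an exponentially growing solution. Then so does every
loop with $M$ sufficiently close to $M_0$, when the ticks are multiplied by any sufficiently small
$\delta>0$.
\end{lemma}

\begin{proof}
Use the coordinates $(x,\bar z,d,\zeta)$ with $\zeta=(y-\bar y)/\delta$. Over one step of length
$\delta$, the variables $x$ and $\bar z$ change by $O(\delta)$. Before the resets, $\zeta$ changes by
\[
    C(Ax-BK_PCx-BK_I\bar z)-Md+O(\delta).
\]
Here each $O(\delta)$ is a linear function of the state with norm of order $\delta$. The resets of
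$(d,\zeta)$ are those of the fast system. Hence the transition matrix over one period has a limit as
$\delta\to0$. The limit leaves the subspace $x=\bar z=0$ invariant and acts there as the transition
matrix of the fast system. That matrix depends continuously on $M$, and its spectral radius exceeds
one at $M_0$. Continuity of eigenvalues finishes the proof.
\end{proof}

\emph{Proof of Theorem~\ref{thm:unstable}.}
It suffices to treat the fast system for $p=q$ and then pad $M_0$ with zeros. With indices modulo
$q$ and $a>0$, let $M_0$ have zero diagonal and
\[
    (M_0)_{i,i-l}=-\frac aq\cot\frac{\pi l}q,\qquad 1\le l\le q-1 .
\]
This matrix is skew-symmetric and circulant. For $1\le k\le q-1$, we have
$\sum_l\cot(\pi l/q)\sin(2\pi kl/q)=q-2k$. This follows by telescoping from
\[
    \cot\theta\,[\sin(2k+2)\theta-\sin2k\theta]=\cos2k\theta+\cos(2k+2)\theta .
\]
Therefore $\|M_0\|=\rho(M_0)=a(1-2/q)$.

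During $[k,k+1)$, channel $i\equiv k$ runs its short gap. Let $\xi_k$ be the value it stores at time
$k+1$. Throughout this interval, channel $i-l$ holds $\xi_{k-l}$ for $1\le l\le q-1$. The value held
by channel $i$ is irrelevant because the diagonal is zero. Thus
\[
    \xi_k=\frac aq\sum_{l=1}^{q-1}\cot\frac{\pi l}q\;\xi_{k-l},
\]
and the $q-1$ initial values are free entries of $d(0)$. Put
$P(w)=q^{-1}\sum_l\cot(\pi l/q)w^l$. If $aP(w)=1$ and $|w|<1$, then $\xi_k=w^{-k}$ is a growing
complex solution, and its real or imaginary part is a growing real solution.

At $w_0=e^{\mathrm i\pi/q}$, we have $P(w_0)=\beta_q>0$. Pairing $l$ with $q-l$ shows that
$P(e^{\mathrm i\theta})$ equals $\mathrm ie^{\mathrm iq\theta/2}$ times a real function of $\theta$.
Logarithmic differentiation gives
\[
    \operatorname{Re}\frac{w_0P'(w_0)}{P(w_0)}=\frac q2>0 .
\]
Hence $aP(w)=1$ has a smooth root $w(a)$ with $w(1/\beta_q)=w_0$. At that point,
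\[
    \frac{d\ln|w|}{d\ln a}=-\operatorname{Re}\frac{P(w_0)}{w_0P'(w_0)}<0 .
\]
So $|w(a)|<1$ for $a$ slightly larger than $1/\beta_q$, and Lemma~\ref{lem:limit} applies.

\emph{Proof of Corollary~\ref{cor:threshold}.}
Theorem~\ref{thm:stable} gives $1/r(p,\kappa)\le\gamma(p,\kappa)$, which implies both upper bounds.
For the lower bound, take $q=\min\{p,\lfloor\kappa\rfloor+1\}\ge\nu$, with $q=p$ if $\kappa=\infty$.
The scanning pattern belongs to $\mathcal C((q-1)\delta,\kappa)$. Example~\ref{ex:identical}
supplies admissible loops with normal $M$ that are not $\kappa$-stable, and it shows that
$r(p,\kappa)\le1/\beta_q$. Finally, $\cos^2\theta/\sin\theta=1/\sin\theta-\sin\theta$ and
$\sin\theta\le\theta$ give
\[
    \beta_q\ge\frac2\pi\sum_{1\le l<q/2}\frac1l-1\ge\frac2\pi\ln\frac q2-1 .
\]

\end{document}
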